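# Why Does Ridge Learn Weak Signals While Lasso Does Not?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Xiu show that, in high-dimensional regressions with vanishing signal strength, suitably tuned Ridge improves on the zero predictor and Lasso does not. We give short, elementary proofs of both halves of this result. For Lasso, two comparisons of objective values replace the Convex Gaussian Min-max Theorem. They cover every deterministic tuning sequence, require the weakest possible lower bound on signal strength, and give sharper error bounds that coincide for isotropic covariates. For Ridge, the only information needed about the spectrum of the sample covariance matrix is its second moment.

**Keywords:** Weak Signals, Precise Error, Ridge, Lasso, Soft Thresholding

## 1 Introduction

When many covariates together explain a vanishing share of an outcome, ignoring all of them is a good forecasting strategy. A fitted model beats this zero predictor only if the signal it recovers outweighs the noise it absorbs. For a well-regularized method, both quantities are much smaller than the error of the zero predictor itself, so ordinary risk bounds cannot decide the comparison.

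Shen and Xiu (2025, 2026) decide it for the two standard penalties. Their Theorem 2 gives the limit of Ridge's error relative to zero, which is negative under enough shrinkage. Their Theorem 4 places Lasso's relative error between two positive constants when the penalty is on a critical scale. The revised paper also treats penalties above and below that scale.

The January 2025 proofs of both theorems use the Convex Gaussian Min-max Theorem (CGMT). They localize the estimator, pass to an auxiliary saddle-point problem, and solve a quadratic program on a sphere. They then expand its Lagrange multiplier and carry limits through several nested optimizations (Lemmas 14–18 and 22–25 of the Online Appendix). The December 2026 revision treats Ridge by random matrix theory and retains the CGMT for Lasso.

We show that the comparison can be read directly from the score $X^\top y$. For Lasso, we compare the objective at the minimizer with its values at multiples of the minimizer and at a multiple of the soft-thresholded score. This bounds the noise that Lasso absorbs from both sides. Hölder's inequality then shows that the signal it recovers is negligible. The probabilistic work comes down to the inequalities of Bernstein and Chebyshev. Ridge, in turn, is a multiple of the score up to an error controlled by one elementary moment calculation.

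Our argument draws on two lines of research. The first computes exact risk limits: see Dobriban and Wager (2018) for Ridge, and Bayati and Montanari (2012) and Thrampoulidis et al. (2018) for Lasso. Wang et al. (2020) expand such limits at low signal-to-noise ratios and find an advantage for Ridge. Linearizing heavily penalized Ridge is a familiar device, used for example by Ghosh et al. (2025).

The second line develops finite-sample bounds, and it supplies our tools for Lasso. The cone argument follows Bickel et al. (2009), and penalties below the universal threshold are studied by Sun and Zhang (2013) and Bellec et al. (2018). Closest to our approach is the noise barrier of Bellec (2018). Our quantity $Q_\mu$ below is the square of that barrier with the response in place of the noise, and its monotonicity in the penalty appears there. What we add is the observation that, under weak signals, these tools are accurate enough to resolve the difference from zero.

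The Ridge conclusions, including the limit of the mean and the Gaussian fluctuations, are due to Shen and Xiu. Our main simplification concerns Lasso. Lemma numbers and constants quoted from their work refer to the January 2025 version. For the revision, we rely on its assumptions and its own account of its results and methods, and we have not compared the two Ridge proofs line by line. We do not revisit their other results, such as those on Bayes optimality, cross-validation, or Lasso's expected error under extreme sparsity.

Section 2 states the results and Section 3 concludes. Appendix A proves the results, using four lemmas established in Appendix B.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Absolute values and $x_+=\max(x,0)$ act coordinatewise. Limits are taken as $n,p\to\infty$, and "w.p.a.1" means with probability approaching one. The constants $c,C>0$, and those implicit in $\lesssim$, do not depend on $n$. We abbreviate $\Sigma=\Sigma_2$ and $\|v\|_\Sigma^2=v^\top\Sigma v$.

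## 2 Theoretical Results

### 2.1 Model Setup

The data satisfy
$$y=X\beta_0+\varepsilon,$$
where $X\in\mathbb R^{n\times p}$, $\beta_0$ and $\varepsilon$ are independent.

**Assumption 1.** $X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, where the entries of $Z$ are i.i.d. with mean zero, variance one and bounded fourth moment. For $i=1,2$, the matrix $\Sigma_i$ is deterministic and symmetric, with spectrum in a fixed interval $[c_i,C_i]\subset(0,\infty)$.

**Assumption 2.** $\varepsilon=\Sigma_\varepsilon^{1/2}z$, where the entries of $z$ are i.i.d. with mean zero, variance one and bounded fourth moment. The matrix $\Sigma_\varepsilon$ is deterministic and symmetric, with spectrum in a fixed interval $[c_\varepsilon,C_\varepsilon]\subset(0,\infty)$.

**Assumption 3.** $\beta_0=\sqrt{\tau/p}\,b_0$, where the entries of $b_0$ are independent copies of $q^{-1/2}b_1b_2$. Here $b_1$ is Bernoulli$(q)$ and independent of $b_2$. The law of $b_2$ is fixed and sub-exponential, with mean zero and variance $\sigma_\beta^2>0$.

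The signal strength $\tau$ and the sparsity level $q$ may vary with $n$. The next assumption is needed only for Lasso.

**Assumption 4.** $n\lesssim p\lesssim n^2$, $\;p\tau(\log p)^4/n\to0$, and $n\tau(\log p)^4/(pq)\to0$.

**Assumption 5.** For positive constants $\sigma_\varepsilon,\sigma_x,\theta_1,\theta_2$,
$$\frac{\operatorname{Tr}\Sigma_1}{n}\to1,\qquad \frac{\operatorname{Tr}(\Sigma_1\Sigma_\varepsilon)}{n}=\sigma_\varepsilon^2\theta_1+o\Big(\frac{n\tau}{p}\Big),\qquad \frac{\operatorname{Tr}\Sigma_2^2}{p}\to\sigma_x^4\theta_2 .$$

Each assumption is implied by its counterpart in Shen and Xiu. Their conditions on $\operatorname{Tr}(\Sigma_1^2\Sigma_\varepsilon)$ and $\operatorname{Tr}\Sigma_1^2$ are not needed. We write $\sigma^2=\sigma_\varepsilon^2\theta_1$.

### 2.2 Predictors and Relative Prediction Error

The Ridge estimator $\hat\beta_r(\lambda_n)$ and the Lasso estimator $\hat\beta_l(\lambda_n)$ minimize, respectively,
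$$\frac1n\|y-X\beta\|^2+\frac{p\lambda_n}{n}\|\beta\|^2\qquad\text{and}\qquad\frac1n\|y-X\beta\|^2+\frac{\lambda_n}{\sqrt n}\|\beta\|_1 .$$
Any Lasso minimizer may be chosen. An estimator is compared with zero through
$$\Delta(\hat\beta)=\frac{p}{n\tau^2}\Big(\|\hat\beta-\beta_0\|_\Sigma^2-\|\beta_0\|_\Sigma^2\Big)=\frac{p}{n\tau^2}\Big(\|\hat\beta\|_\Sigma^2-2\beta_0^\top\Sigma\hat\beta\Big).\tag{1}$$
It predicts better than zero exactly when $\Delta(\hat\beta)<0$.

### 2.3 Analysis of the Ridge Predictor

**Theorem 1.** *Let Assumptions 1–3 and 5 hold, with $\tau\to0$ and $n\lesssim p$. Fix $\lambda>0$, and put $\Delta_r=\Delta(\hat\beta_r(\lambda/\tau))$ and*
$$\alpha^*=2\theta_2\sigma_x^4\Big(\frac{\sigma_\varepsilon^2\theta_1}{2\lambda^2}-\frac{\sigma_\beta^2}{\lambda}\Big).$$

*(a) $\mathbb E\Delta_r\to\alpha^*$.*

*(b) If $pq\to\infty$, then*
$$\Delta_r=\alpha^*-\frac{2T_n}{\lambda\sqrt{n\tau}}+o_{\mathrm P}(1),\qquad\text{where }T_n=\frac{b_0^\top\Sigma X^\top\varepsilon}{\sqrt{np}}=O_{\mathrm P}(1).$$
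*In particular, $\Delta_r\xrightarrow{\mathrm P}\alpha^*$ when also $n\tau\to\infty$.*

*(c) If $pq\to\infty$ and $p^{-1}\operatorname{Tr}\Sigma_2^3\to\theta_5$, then $T_n\xrightarrow{d}\mathcal N(0,\sigma^2\sigma_\beta^2\theta_5)$.*

The rate conditions of Shen and Xiu (2025) imply $pq\to\infty$ and $n\tau\to\infty$, so part (b) contains their Theorem 2. Parts (b) and (c) together give a Gaussian limit for $\Delta_r$ when $n\tau$ tends to a positive constant, and for $\sqrt{n\tau}\,\Delta_r$ when $n\tau\to0$. The constant $\alpha^*$ is negative if and only if $\lambda>\sigma^2/(2\sigma_\beta^2)$.

### 2.4 Analysis of the Lasso Predictor

For a deterministic sequence $\lambda_n\ge0$, define
$$C_{\lambda_n}=\frac{p}{n^2\tau^2}\,\mathbb E\big\|(2\sigma|U|-\lambda_n)_+\big\|^2,\qquad U\sim\mathcal N(0,\Sigma_2).$$
Lower bounds on the error will use the condition
$$\frac{n^2\tau^2\log p}{p}\to\infty.\tag{2}$$

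**Theorem 2.** *Let Assumptions 1–5 hold with Gaussian $Z$, and put $\Delta_l=\Delta(\hat\beta_l(\lambda_n))$.*

*(a) If $C_{\lambda_n}\to C_\lambda\in(0,\infty)$ and (2) holds, then for every $\epsilon>0$, w.p.a.1,*
$$\frac{C_\lambda}{4C_2}-\epsilon\le\Delta_l\le\frac{C_\lambda}{4c_2}+\epsilon.\tag{3}$$

*(b) If $C_{\lambda_n}\to0$, then $\Delta_l\xrightarrow{\mathrm P}0$.*

*(c) If $C_{\lambda_n}\to\infty$ and (2) holds, then $\Delta_l\xrightarrow{\mathrm P}+\infty$.*

Every subsequence of $C_{\lambda_n}$ has a further subsequence falling under one of these cases. Hence, under (2), $\mathrm P(\Delta_l<-\epsilon)\to0$ for every deterministic tuning sequence.

Part (a) contains Theorem 4 of Shen and Xiu (2025). Their rate conditions give $n^2\tau^2/(p\log^2p)\to\infty$, which implies (2). Their bounds $c_\alpha<C_\alpha$ are the two roots of the convex function
$$g(x)=x-\sqrt{2C_\lambda x/c_2}+\frac{C_\lambda}{100C_2}.$$
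For every $d\in[c_2,C_2]$,
$$g\Big(\frac{C_\lambda}{4d}\Big)\le\frac{C_\lambda}{d}\Big(\frac14-\frac1{\sqrt2}+\frac1{100}\Big)<0 .$$
For small $\epsilon$, the interval in (3) therefore lies strictly inside $(c_\alpha,C_\alpha)$.

When $\Sigma_2=d\,\mathbb I$, applying (3) with $c_2=C_2=d$ gives the exact limit $C_\lambda/(4d)$. Consequently, no bounds depending only on $(C_\lambda,c_2,C_2)$ can improve on (3). Condition (2) cannot be relaxed either.

**Proposition 1.** *Let Assumptions 1–5 hold with Gaussian $Z$, and let $C_{\lambda_n}\to C_\lambda\in(0,\infty)$. If (2) fails, then $\limsup_n\mathrm P(\hat\beta_l(\lambda_n)=0)>0$, so no positive lower bound on $\Delta_l$ holds w.p.a.1.*

## 3 Conclusion

The two terms in (1) explain the contrast. Ridge retains a small part of every coordinate of the score, and its gain $2\beta_0^\top\Sigma\hat\beta$ has the same order as its cost $\|\hat\beta\|_\Sigma^2$. For Lasso on the critical scale, the $\ell_1$ norm of the estimate is at most of order $\sqrt n\log p$ times its cost. Every coordinate of $\Sigma\beta_0$ is of smaller order than $1/(\sqrt n\log p)$, so Lasso's gain is a vanishing fraction of its cost.

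## Appendix A Mathematical Proofs

Put $G=X^\top X/n$ and $\bar G=\mathbb EG=(n^{-1}\operatorname{Tr}\Sigma_1)\Sigma$. Let $a=\Sigma_1^{1/2}\varepsilon$, $\hat\sigma=\|a\|/\sqrt n$ and $\zeta=Z^\top a/\|a\|$, where $a/\|a\|$ means a fixed unit vector if $a=0$. Then
$$X^\top\varepsilon/\sqrt n=\hat\sigma\,\Sigma^{1/2}\zeta,\qquad \hat\sigma^2=\sigma^2+O_{\mathrm P}(\tau+n^{-1/2}).\tag{A1}$$
The second relation follows from Lemma 1, Assumption 5 and $n\lesssim p$. Given $\varepsilon$, the entries of $\zeta$ are i.i.d. with mean zero, variance one and bounded fourth moment. They are standard Gaussian when $Z$ is Gaussian.

### A.1 Proof of Theorem 1

*Step 1: Linearization.* Set $s=n\tau^2/p$, $t=\tau/(\lambda p)$, $S=tX^\top X$, $H=S(\mathbb I+S)^{-1}$ and $\tilde\beta=tX^\top\varepsilon$. The normal equations give
$$\hat\beta_r=\tilde\beta+H\beta_0-H\tilde\beta .$$
Expanding the squares yields $\mathbb E\|Z^\top Z\|_{\mathrm F}^2=np(n+p-2+\mathbb EZ_{11}^4)\lesssim np^2$. Since $\|X^\top X\|_{\mathrm F}\le C_1C_2\|Z^\top Z\|_{\mathrm F}$, we get $\mathbb E\operatorname{Tr}S^2\lesssim n\tau^2$.

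The matrices $H^2$, $H^2S$ and $S-H$ all lie between $0$ and $S^2$, as one checks on each eigenvalue of $S$. Conditioning on $X$, we obtain
$$\mathbb E\|H\beta_0\|^2\lesssim\frac\tau p\,\mathbb E\operatorname{Tr}H^2\lesssim\tau s,\qquad \mathbb E\|H\tilde\beta\|^2\lesssim t\,\mathbb E\operatorname{Tr}(H^2S)\lesssim\tau s .$$
Also $\mathbb E\|\tilde\beta\|^2\lesssim t^2np\lesssim s$. By Cauchy–Schwarz, $\mathbb E\big|\|\hat\beta_r\|_\Sigma^2-\|\tilde\beta\|_\Sigma^2\big|\lesssim\sqrt\tau\,s$.

The cross term in (1) is
$$\beta_0^\top\Sigma\hat\beta_r=\beta_0^\top\Sigma(S\beta_0+\tilde\beta)-\beta_0^\top\Sigma(S-H)\beta_0-\beta_0^\top\Sigma H\tilde\beta .$$
Cauchy–Schwarz for the semidefinite form $S-H$, and the independence of $\beta_0$ from $H\tilde\beta$, give respectively
$$\mathbb E|\beta_0^\top\Sigma(S-H)\beta_0|\lesssim\frac\tau p\,\mathbb E\operatorname{Tr}(S-H)\lesssim\tau s,\qquad \mathbb E(\beta_0^\top\Sigma H\tilde\beta)^2\lesssim\frac\tau p\,\tau s=\frac{s^2}{n}.$$
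Dividing by $s$, we conclude that
$$\Delta_r=\frac{A_n}{\lambda^2}-\frac{2B_n}{\lambda}-\frac{2T_n}{\lambda\sqrt{n\tau}}+r_n,\qquad \mathbb E|r_n|\lesssim\sqrt\tau+n^{-1/2},\tag{A2}$$
where $A_n=\hat\sigma^2\zeta^\top\Sigma^2\zeta/p$ and $B_n=b_0^\top\Sigma Gb_0/p$.

*Step 2: The three terms.* By Assumption 5, $\mathbb EA_n\to\sigma^2\sigma_x^4\theta_2$ and $\mathbb EB_n\to\sigma_\beta^2\sigma_x^4\theta_2$. Since $\mathbb ET_n=0$, part (a) follows from (A2).

Now let $pq\to\infty$. By (A1) and Lemma 1, $A_n\xrightarrow{\mathrm P}\sigma^2\sigma_x^4\theta_2$. The entries of $b_0$ have fourth moment $O(1/q)$, so Lemma 1 also gives
$$b_0^\top\Sigma^jb_0/p=\sigma_\beta^2\operatorname{Tr}(\Sigma^j)/p+O_{\mathrm P}\big((pq)^{-1/2}\big),\qquad j=2,3.$$
For fixed $v$, the vector $Z\Sigma^{1/2}v$ has i.i.d. entries, whence $\operatorname{Var}(v^\top Gv)\lesssim\|v\|^4/n$ by the same lemma. Conditioning on $b_0$ and polarizing with $v=\Sigma b_0\pm b_0$, we find
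$$B_n=b_0^\top\Sigma\bar Gb_0/p+O_{\mathrm P}(n^{-1/2})\xrightarrow{\mathrm P}\sigma_\beta^2\sigma_x^4\theta_2 .$$

Finally, $T_n=\sum_{i,j}w_{ij}Z_{ij}$, with weights $w_{ij}=a_i(\Sigma^{3/2}b_0)_j/\sqrt{np}$ that are independent of $Z$. Since $\mathbb Ea_i^4\lesssim1$,
$$\sum_{i,j}w_{ij}^2=\hat\sigma^2\,\frac{b_0^\top\Sigma^3b_0}{p},\qquad \sum_{i,j}w_{ij}^4\le\frac{\sum_ia_i^4}{n^2}\Big(\frac{b_0^\top\Sigma^3b_0}{p}\Big)^2=O_{\mathrm P}(n^{-1}).$$
The first identity gives $\mathbb ET_n^2\lesssim1$, which completes (b). Under the hypotheses of (c), $\sum w_{ij}^2\xrightarrow{\mathrm P}\sigma^2\sigma_\beta^2\theta_5>0$. Lyapunov's central limit theorem, applied conditionally on $(\varepsilon,b_0)$, proves (c). ∎

### A.2 Proof of Theorem 2

Put
$$L=\log p,\quad h=1/L,\quad k=n^2\tau^2/p,\quad \mu=\lambda_n/2,$$
$$\gamma_0=\sqrt n\,\beta_0,\quad\hat\gamma=\sqrt n\,\hat\beta_l,\quad\xi=X^\top y/\sqrt n,\quad U=\Sigma^{1/2}\zeta\sim\mathcal N(0,\Sigma).$$
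Then $\hat\gamma$ minimizes $F_\mu(v)=v^\top Gv-2\ell_\mu(v)$, where $\ell_\mu(v)=\xi^\top v-\mu\|v\|_1$, and (1) becomes
$$k\Delta_l=\|\hat\gamma\|_\Sigma^2-2\gamma_0^\top\Sigma\hat\gamma.\tag{A3}$$
Define
$$\hat K(x)=\|(|\xi|-x)_+\|^2,\qquad K(x)=\mathbb E\|(\sigma|U|-x)_+\|^2,$$
so that $C_{\lambda_n}=4K(\mu)/k$. Assumption 4 implies $\tau L^4\to0$ and $k=o(n/L^4)$.

*Step 1: A cone.* Let $Q_\mu=-\min F_\mu$, which is nonincreasing in $\mu$. The function $u\mapsto F_\mu(u\hat\gamma)$ is a quadratic on $[0,\infty)$ with a minimum at $u=1$. Hence
$$Q_\mu=\hat\gamma^\top G\hat\gamma=\ell_\mu(\hat\gamma).$$
The soft-thresholded score $\eta$, with entries $\eta_j=\operatorname{sign}(\xi_j)(|\xi_j|-\mu)_+$, satisfies $\ell_\mu(\eta)=\|\eta\|^2=\hat K(\mu)$. Both $\hat\gamma$ and $\eta$ therefore lie in the cone $\mathcal C=\{v:\ell_\mu(v)\ge0\}$.

By Cauchy–Schwarz, $\ell_x(v)\le\hat K(x)^{1/2}\|v\|$ for all $x$ and $v$. Since $\ell_{\mu-h}(v)=\ell_\mu(v)+h\|v\|_1$, it follows that
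$$\|v\|_1\le L\,\hat K(\mu-h)^{1/2}\|v\|\qquad\text{for all }v\in\mathcal C.\tag{A4}$$

*Step 2: Penalties with $K(\mu)\le n/L^4$.* Lemma 4 gives $\hat K(\mu)\le\hat K(\mu-h)=O_{\mathrm P}(K(\mu))$. Substituting (A4) into Lemma 2, we obtain a random $\delta=o_{\mathrm P}(1)$ such that
$$|v^\top(G-\Sigma)v|\le\delta\|v\|^2\qquad\text{for all }v\in\mathcal C .$$
On the event $\delta<c_2/2$, apply this bound to $\hat\gamma$ and to $\eta$:
$$(c_2-\delta)\|\hat\gamma\|^2\le Q_\mu\le\hat K(\mu)^{1/2}\|\hat\gamma\|,\qquad -Q_\mu\le F_\mu\Big(\frac{\eta}{C_2+\delta}\Big)\le-\frac{\hat K(\mu)}{C_2+\delta}.$$
Thus $\|\hat\gamma\|\le\hat K(\mu)^{1/2}/(c_2-\delta)$, and
$$\frac{\hat K(\mu)}{C_2+\delta}\le Q_\mu\le\frac{\hat K(\mu)}{c_2-\delta}.\tag{A5}$$
In particular $\|\hat\gamma\|^2=O_{\mathrm P}(K(\mu))$, and (A4) gives $\|\hat\gamma\|_1=O_{\mathrm P}(LK(\mu))$. Lemma 3 states that $\|\Sigma\gamma_0\|_\infty=o_{\mathrm P}(1/L)$. By (A3) and Hölder's inequality,
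$$|k\Delta_l-Q_\mu|\le\delta\|\hat\gamma\|^2+2\|\Sigma\gamma_0\|_\infty\|\hat\gamma\|_1=o_{\mathrm P}(K(\mu)).\tag{A6}$$

In parts (a) and (b) we have $K(\mu)\lesssim k$, so this step applies. Equations (A5) and (A6) give $\Delta_l=O_{\mathrm P}(C_{\lambda_n})$, which proves (b). If $LK(\mu)\to\infty$, then $\hat K(\mu)/K(\mu)\xrightarrow{\mathrm P}1$ by Lemma 4, and the same two equations give
$$\frac1{4C_2}-o_{\mathrm P}(1)\le\frac{\Delta_l}{C_{\lambda_n}}\le\frac1{4c_2}+o_{\mathrm P}(1).$$
In parts (a) and (c), condition (2) ensures $LK(\mu)\to\infty$. This proves (a), and it proves (c) along the indices with $K(\mu)\le n/L^4$.

*Step 3: Penalties with $K(\mu)>n/L^4$.* The function $K$ is continuous and decreases to zero, so some $\mu'>\mu$ has $K(\mu')=n/L^4$. Applying (A5) and Lemma 4 at $\mu'$ shows that, w.p.a.1,
$$\|G\|\,\|\hat\gamma\|^2\ge Q_\mu\ge Q_{\mu'}\ge\frac{n}{2C_2L^4}.$$
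By fact (F3) below, $\|G\|=O_{\mathrm P}(p/n)$, so $\|\hat\gamma\|_\Sigma^{-2}=O_{\mathrm P}(pL^4/n^2)$. Since $\|\gamma_0\|_\Sigma^2=O_{\mathrm P}(n\tau)$, Assumption 4 yields
$$\frac{\|\gamma_0\|_\Sigma^2}{\|\hat\gamma\|_\Sigma^2}=O_{\mathrm P}\Big(\frac{p\tau L^4}{n}\Big)=o_{\mathrm P}(1),\qquad \frac{k}{\|\hat\gamma\|_\Sigma^2}=O_{\mathrm P}(\tau^2L^4)=o_{\mathrm P}(1).$$
By (A3) and Cauchy–Schwarz, $\Delta_l=(1+o_{\mathrm P}(1))\|\hat\gamma\|_\Sigma^2/k\xrightarrow{\mathrm P}\infty$. This completes (c). ∎

### A.3 Proof of Proposition 1

If $\|\xi\|_\infty<\mu$, then $\mathcal C=\{0\}$ and $\hat\gamma=0$. By Lemma 3, it suffices to bound $\mathrm P(\sigma\|U\|_\infty\le\mu-h)$ away from zero along a subsequence. Choose one on which $kL$ is bounded and one of the two cases in the proof of Lemma 4 holds throughout.

In Case 1 the probability tends to one. In Case 2, let $\pi_j=\mathrm P(\sigma|U_j|>\mu-h)$. Then $\max_j\pi_j\to0$, and (B3) gives $\sum_j\pi_j\lesssim\mu^2K(\mu-h)\lesssim Lk\lesssim1$. The inequality of Šidák (1967) states that $\mathrm P(\max_j|U_j|\le x)\ge\prod_j\mathrm P(|U_j|\le x)$ for any centered Gaussian vector. Our probability is therefore at least $\prod_j(1-\pi_j)$, which stays away from zero. ∎

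## Appendix B Technical Lemmas and Their Proofs

We use three textbook facts, found in Sections 2.8, 4.2, 4.4 and 7.3 of Vershynin (2018).

- **(F1)** (Bernstein) If $x_i$ are independent and centered with uniformly bounded sub-exponential norms, then $\mathrm P(|\sum_iw_ix_i|>u)\le2\exp(-c\min\{u^2/\|w\|^2,\,u/\|w\|_\infty\})$.
- **(F2)** The unit sphere of $\mathbb R^m$ contains a set $\mathcal N_m$ of at most $9^m$ points such that $\|A\|\le2\max_{u,v\in\mathcal N_m}|u^\top Av|$ for every $m\times m$ matrix $A$.
- **(F3)** An $n\times p$ standard Gaussian matrix satisfies $\mathbb E\|Z\|\le\sqrt n+\sqrt p$.

**Lemma 1.** *Let $x$ have independent entries with mean zero, variance one and fourth moments at most $\nu$. For symmetric $A$ and a unit vector $u$,*
$$\mathbb Ex^\top Ax=\operatorname{Tr}A,\qquad\operatorname{Var}(x^\top Ax)\le(\nu+1)\|A\|_{\mathrm F}^2,\qquad\mathbb E(u^\top x)^4\le\nu+3 .$$

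*Proof.* The mean is immediate. Expansion shows that the variance is $2\sum_{i\ne j}A_{ij}^2+\sum_i(\mathbb Ex_i^4-1)A_{ii}^2$ and the fourth moment is $3+\sum_i(\mathbb Ex_i^4-3)u_i^4$. ∎

The remaining lemmas assume Assumptions 1–5 and Gaussian $Z$, and use the notation of Section A.2. The first combines the usual covering proof of restricted isometry (Baraniuk et al., 2008) with the block decomposition of Candès et al. (2006).

**Lemma 2.** *There is a random $\rho=o_{\mathrm P}(1)$ such that, for all $v\in\mathbb R^p$,*
$$|v^\top(G-\Sigma)v|\le\rho\,\big(\|v\|^2+L^2\|v\|_1^2/n\big).$$

*Proof.* Since $\|\bar G-\Sigma\|\to0$, it suffices to treat $D=G-\bar G$. For fixed $v$, the form $v^\top Dv$ is distributed as $\|v\|_\Sigma^2\,n^{-1}\sum_id_i(g_i^2-1)$, where the $d_i$ are the eigenvalues of $\Sigma_1$ and the $g_i$ are i.i.d. standard Gaussian. By (F1) and polarization, for fixed unit vectors $u,v$,
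$$\mathrm P(|u^\top Dv|>x)\le4e^{-cnx^2},\qquad0<x\le1.\tag{B1}$$
Let $m=\lceil n/L^2\rceil$, and let $\rho_0$ be the largest spectral norm of an $m\times m$ submatrix of $D$. By (F2), (B1) and a union bound over at most $(9p)^{2m}$ pairs, $\rho_0=O_{\mathrm P}(\sqrt{mL/n})=o_{\mathrm P}(1)$.

Split any $v$ into blocks $v_1,v_2,\dots$ of $m$ coordinates in decreasing order of magnitude, the last block possibly shorter. Then $\|v_{i+1}\|\le\|v_i\|_1/\sqrt m$, so
$$|v^\top Dv|\le\rho_0\Big(\sum_i\|v_i\|\Big)^2\le2\rho_0\big(\|v\|^2+\|v\|_1^2/m\big).\qquad∎$$

The next lemma shows that the signal barely moves any coordinate of the score.

**Lemma 3.** *$\|\Sigma\gamma_0\|_\infty=o_{\mathrm P}(h)$ and $\|\xi-\sigma U\|_\infty=o_{\mathrm P}(h)$.*

*Proof.* The entries of $\gamma_0$ are independent copies of $\sqrt{n\tau/(pq)}\,b_1b_2$, and $|b_1b_2|\le|b_2|$. Each row of $\Sigma$ has norm at most $C_2$. By (F1), a union bound and Assumption 4,
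$$\|\Sigma\gamma_0\|_\infty=O_{\mathrm P}\big(L\sqrt{n\tau/(pq)}\big)=o_{\mathrm P}(h).$$
By (A1),
$$\xi-\sigma U=\bar G\gamma_0+(G-\bar G)\gamma_0+(\hat\sigma-\sigma)U .$$
We bound each term in the supremum norm. The first is $o_{\mathrm P}(h)$, as just shown. The second is $O_{\mathrm P}(\|\gamma_0\|\sqrt{L/n})=O_{\mathrm P}(\sqrt{\tau L})$, by (B1) conditionally on $\gamma_0$ and a union bound. The third is $O_{\mathrm P}((\tau+n^{-1/2})\sqrt L)$. The last two are $o_{\mathrm P}(h)$ because $\tau L^4\to0$ and $p\lesssim n^2$. ∎

It remains to study the soft-thresholded score. The next lemma plays the role of Lemma 25 of Shen and Xiu (2025), from which we take the idea of absorbing the signal into a shift of the threshold by $1/\log p$. Their pairwise covariance estimates are replaced by a known consequence of the Hermite expansion (see Guo and Zhang, 2022), which we prove along the way.

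**Lemma 4.** *Let $\mu\ge0$ be a deterministic sequence with $K(\mu)\le n/L^4$. Then $\hat K(\mu-h)=O_{\mathrm P}(K(\mu))$. If also $LK(\mu)\to\infty$, then $\hat K(\mu)/K(\mu)\xrightarrow{\mathrm P}1$.*

*Proof.* Let $V(x)=\|(\sigma|U|-x)_+\|^2$, so that $\mathbb EV(x)=K(x)$. By Lemma 3, w.p.a.1,
$$V(\mu+h)\le\hat K(\mu)\le\hat K(\mu-h)\le V(\mu-2h).\tag{B2}$$
Let $\varphi$ be the standard Gaussian density, $\psi_r(x)=2\int_0^\infty u^r\varphi(x+u)\,du$ and $\sigma_j^2=\sigma^2\Sigma_{jj}$. Then $K(x)=\sum_j\sigma_j^2\psi_2(x/\sigma_j)$.

Integration by parts gives $x\psi_r+\psi_{r+1}=r\psi_{r-1}$ for $r\ge1$. In particular $\psi_r\le r\psi_{r-1}/x$ for $x>0$, and so
$$-\psi_2'=2\psi_1\le\Big(x+\frac3x\Big)\psi_2,\qquad\psi_4\le\frac{12}{x^2}\,\psi_2,\qquad\psi_0\le\frac{x^2+5}{2}\,\psi_2.\tag{B3}$$
The integral also shows that $e^{-C(1+x^2)}\le\psi_r(x)\le e^{-x^2/2}$ for $r\in\{0,2\}$ and $x\ge0$. By passing to subsequences, we may assume that one of the following cases holds for all $n$.

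*Case 1: $\mu>2\sigma\sqrt{C_2L}$.* A union bound gives $V(\mu-2h)=0$ w.p.a.1, which proves the first claim. Here $K(\mu)\lesssim1/p$, so the hypothesis of the second claim cannot hold.

*Case 2: $\mu\le2\sigma\sqrt{C_2L}$.* We have $K(\mu)\ge pe^{-C(1+\mu^2)}$ and $K(\mu)=o(p)$, so $\mu\to\infty$. The same lower bound shows that $\mu^2\gtrsim L$ whenever $K(\mu)\le\sqrt p$. Hence
$$\mu^2K(\mu)\gtrsim\min\{LK(\mu),\sqrt p\}.\tag{B4}$$
By (B3), $|(\log K)'(x)|\lesssim x$ for $x\ge1$. Since $\mu h\to0$, we get $K(x)/K(\mu)\to1$ uniformly over $|x-\mu|\le2h$. The first claim follows from (B2) and Markov's inequality.

For the second claim, let $\Gamma$ be the correlation matrix of $U$, so that $\|\Gamma\|\le C_2/c_2$. Write $\circ$ for the entrywise product. Entrywise products of positive semidefinite matrices are positive semidefinite, so for $r\ge1$,
$$\|\Gamma\|\,\mathbb I-\Gamma^{\circ r}=(\|\Gamma\|\,\mathbb I-\Gamma)\circ\Gamma^{\circ(r-1)}\succeq0 .$$
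Put $N_j=U_j/\sqrt{\Sigma_{jj}}$ and expand $(\sigma|U_j|-x)_+^2=\sum_{r\ge0}f_{rj}\mathsf H_r(N_j)$ in orthonormal Hermite polynomials. Recall that $\mathbb E\,\mathsf H_r(N_i)\mathsf H_{r'}(N_j)$ equals $\Gamma_{ij}^r$ if $r=r'$ and zero otherwise. With $f_r=(f_{rj})_j$, we obtain from (B3) that
$$\operatorname{Var}V(x)=\sum_{r\ge1}f_r^\top\Gamma^{\circ r}f_r\le\|\Gamma\|\sum_j\mathbb E(\sigma|U_j|-x)_+^4\lesssim\frac{K(x)}{x^2}.$$
If $LK(\mu)\to\infty$, then (B4) and Chebyshev's inequality give $V(x)/K(\mu)\xrightarrow{\mathrm P}1$ at $x=\mu+h$ and at $x=\mu-2h$. The second claim follows from (B2). ∎

## References

Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation 28*(3), 253–263.

Bayati, M. and A. Montanari (2012). The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory 58*(4), 1997–2017.

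Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C., G. Lecué, and A. B. Tsybakov (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Annals of Statistics 46*(6B), 3603–3642.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*(4), 1705–1732.

Candès, E. J., J. K. Romberg, and T. Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics 59*(8), 1207–1223.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics 46*(1), 247–279.

Ghosh, S., Y. Guo, H. Weng, and A. Maleki (2025). Signal-to-noise ratio aware minimax analysis of sparse linear regression. arXiv:2501.13323.

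Guo, Z. and C.-H. Zhang (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications 150*, 1037–1058.

Shen, Z. and D. Xiu (2025). Can machines learn weak signals? NBER Working Paper 33421. Version of January 21, 2025, with Online Appendix.

Shen, Z. and D. Xiu (2026). Can machines learn weak signals? Revised version, arXiv:2612.17677.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association 62*(318), 626–633.

Sun, T. and C.-H. Zhang (2013). Sparse matrix inversion with scaled Lasso. *Journal of Machine Learning Research 14*, 3385–3418.

Thrampoulidis, C., E. Abbasi, and B. Hassibi (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory 64*(8), 5592–5628.

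Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, S., H. Weng, and A. Maleki (2020). Which bridge estimator is the best for variable selection? *Annals of Statistics 48*(5), 2791–2823.
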